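\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pa}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\title[Polynomial ResNets with Invertible Weights are Identifiable]
{Polynomial Residual Networks with \\ Invertible Weights are Identifiable: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.} We give a short proof of the theorems of Dahlgren, Marchetti and Kohn on the generic fibers of polynomial residual networks. One argument treats networks with and without biases. It rests on the fact that, among the $r$ factors $q-\omega p$ of $q^r-p^r$, at most one has smaller degree than $p$. The proof also makes the word ``generic'' explicit: it is enough that the weight matrices be invertible.

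\section{Introduction}

A residual network (ResNet) adds the input of each layer to its output \cite{he}. These skip connections make very deep networks trainable, and one proposed explanation is that they remove symmetries from the parameter space \cite{orhan}.

For polynomial activations, the removal of symmetries is a precise statement about the fibers of a polynomial map, and so belongs to neuroalgebraic geometry \cite{invitation}. Without skip connections, hidden neurons can always be permuted. The generic fibers of such networks are known for monomial \cite{finkel} and generic \cite{kmmm,chang} activations whose degree is large compared to the width.

Dahlgren, Marchetti and Kohn \cite{dmk} proved that a ResNet with a generic activation of degree at least five is generically identifiable, whatever its depth and width. They also found the generic fibers for two families of activations that include the monomials. We know of no other proof of these results.

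We prove all three results, and the master theorem of \cite{dmk} under its original hypotheses, in about a page (Section~\ref{sec:proof}). Like \cite{dmk}, we remove layers one at a time from the output end. The savings come from two observations. A pigeonhole argument on the factors of $q^r-p^r$ replaces the comparisons of leading forms. The surjectivity of $z\mapsto z^r$ on $\C$ replaces the genericity arguments, and shows that the results hold whenever the weight matrices are invertible.

No outside result is used in the proof.

\section{Preliminaries}

Fix a depth $L\geq 1$, a width $d\geq 1$, and a real polynomial $\sigma(z)=\sum_{k=0}^r a_kz^k$ of degree $r\geq 2$, the \textit{activation}. Both $\sigma$ and powers act on vectors entry by entry. A \textit{parameter} is a tuple $\pa=(W_l,b_l)_{l=1}^L$ with $W_l\in\R^{d\times d}$ and $b_l\in\R^d$. The $b_l$ are arbitrary in the \textit{biased} setting and zero in the \textit{unbiased} one.

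\begin{definition}
The \textit{ResNet} with parameter $\pa$ is the polynomial map $f_L$ in the variables $x=(x_1,\ldots,x_d)$ given by
\begin{equation}\label{eq:resnet}
f_0:=x,\qquad p_l:=W_lf_{l-1}+b_l,\qquad f_l:=\sigma(p_l)+f_{l-1}\qquad(1\leq l\leq L).
\end{equation}
We call $p_l$ the \textit{preactivation} of layer $l$.
\end{definition}

Degrees are total degrees in $x$, with $\deg 0=-\infty$. For every parameter, real or complex, the coordinates of $f_{l-1}$ and $p_l$ have degree at most $r^{l-1}$.

The \textit{fiber} over $\pa$ is the set of real parameters, in the setting under consideration, that give the same map $f_L$. Allowing complex parameters gives the \textit{complex fiber}. A property is \textit{generic} if it holds outside a proper algebraic subset. We say that $\pa$ has \textit{invertible weights} if $\prod_l\det W_l\neq 0$, which is a generic property in both settings.

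\section{Identifiability}

The following statements are Theorems 3.1--3.3 of \cite{dmk}, strengthened from generic parameters to all parameters with invertible weights.

\begin{theorem}\label{thm:generic}
Suppose that $r\geq 5$ and that the coefficients of $\sigma$ are generic. With or without biases, a parameter with invertible weights is the only point of its complex fiber.
\end{theorem}

For the other two statements we adopt the notation of \cite{dmk}. If $s$ is a univariate polynomial of degree at least two, $\delta(s)$ is the greatest common divisor of the exponents $k\geq 2$ that occur in $s$. The group of complex diagonal $d\times d$ matrices with $D^n=I$ is denoted by $\mu_d(n)$, and its subgroup of real matrices by $\mu_d(n)_\R$. Finally, $\one$ is the all-ones vector, and
\[
\tau:=\frac{a_{r-1}}{ra_r},\qquad \sigma_\tau(z):=\sigma(z-\tau),
\]
so that $z^{r-1}$ does not occur in $\sigma_\tau$.

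\begin{theorem}\label{thm:centered}
Suppose that $r\geq 3$ and $\sigma'(-\tau)=0$. A biased parameter with invertible weights has the fiber
\[
\bigl\{(D_lW_l,\ D_l(b_l+\tau\one)-\tau\one)_{l=1}^L : D_l\in\mu_d(\delta(\sigma_\tau))_\R\bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:unbiased}
Suppose that $r\geq 2$ and $\sigma(0)=\sigma'(0)=0$. An unbiased parameter with invertible weights has the fiber
\[
\bigl\{(D_lW_l,\ 0)_{l=1}^L : D_l\in\mu_d(\delta(\sigma))_\R\bigr\}.
\]
\end{theorem}

All three are cases of Theorem~\ref{thm:master} below, which also contains the master theorem \cite[Thm.~3.9]{dmk}.

\subsection{Comparison with the original proof}

From \cite{dmk} we keep the centering of the activation, the recursion \eqref{eq:top} for top-degree parts, and the descent through the layers. Once two preactivations are known to be proportional, we also finish as they do. The proof is shorter in three places.

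The first is the proof of proportionality. In \cite[Lem.~3.10]{dmk}, a root of unity is selected by comparing leading forms, an error term is split off, and the leading form of its cofactor is computed. Lemma~\ref{lem:gap} uses all $r$ roots of unity at once, so none has to be selected and no leading form has to be computed.

The second is genericity. In \cite{dmk}, two conditions on parameters are each shown to be Zariski-open and then tested at the identity weights. Lemma~\ref{lem:invertible} obtains both from a single surjectivity statement, on the explicit set $\prod_l\det W_l\neq 0$.

The third is the unbiased theorem. Its proof in \cite[Sec.~3.3]{dmk} uses a lemma on algebraic independence, a second comparison lemma and a second descent. Here it needs only the strict case of Lemma~\ref{lem:gap}.

We claim no novelty for Lemma~\ref{lem:gap} itself, whose proof is folklore. In one variable, it is the uniqueness of the approximate roots of Abhyankar and Moh \cite{am}. Its use here parallels the theorem of Ritt \cite{ritt} and Levi \cite{levi} that a right composition factor of a univariate complex polynomial is determined by its degree, up to an affine map; see \cite[Sec.~4]{wz} for a discussion of the known proofs.

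\subsection{Proof of the main theorems}\label{sec:proof}

The master theorem applies to the following parameters.

\begin{definition}
A parameter is \textit{admissible} if, for $1\leq l\leq L$,
\begin{itemize}
\item[(a)] each coordinate of $p_l$ has degree exactly $r^{l-1}$, and
\item[(b)] the constant $1$ and the coordinates of $f_{l-1}$ are linearly independent.
\end{itemize}
\end{definition}

As the polynomials in (b) are real, independence over $\R$ and over $\C$ are equivalent.

\begin{lemma}\label{lem:invertible}
A parameter with invertible weights is admissible.
\end{lemma}

\begin{proof}
Let $t_l$ be the homogeneous part of degree $r^l$ of $f_l$. Only the term $a_rp_l^r$ in \eqref{eq:resnet} can reach this degree, so for any parameter
\begin{equation}\label{eq:top}
t_0=x,\qquad t_l=a_r(W_lt_{l-1})^r.
\end{equation}
Invertible matrices and entrywise powers map $\C^d$ onto $\C^d$, hence so does $t_{l-1}$. For every nonzero $w\in\C^d$ it follows that $w^\top t_{l-1}\neq 0$, so $w^\top f_{l-1}$ has degree $r^{l-1}\geq 1$. This gives (b), and taking $w^\top$ to be a row of $W_l$ gives (a).
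\end{proof}

\begin{theorem}\label{thm:master}
Consider either of the following cases:
\begin{itemize}
\item[(B)] the biased setting, with $r\geq 3$ and $\eta:=\tau$;
\item[(U)] the unbiased setting, with $r\geq 2$, $\sigma(0)=0$ and $\eta:=0$.
\end{itemize}
Put $s(z):=\sigma(z-\eta)$ and $\delta:=\delta(s)$, and assume that $s(\omega z)=s(z)$ whenever $\omega^\delta=1$. Then the complex fiber over an admissible parameter consists of the $\delta^{Ld}$ distinct points
\[
(D_lW_l,\ D_l(b_l+\eta\one)-\eta\one)_{l=1}^L,\qquad D_l\in\mu_d(\delta).
\]
The real fiber consists of those with all $D_l$ real. There are $2^{Ld}$ of these for even $\delta$, and one for odd $\delta$.
\end{theorem}

We first deduce the three theorems from it.

\begin{proof}[Proof of Theorems \ref{thm:generic}--\ref{thm:unbiased}]
The parameter is admissible by Lemma~\ref{lem:invertible}. The assumption on $s$ holds if $s$ has no linear term, so cases (B) and (U) give Theorems~\ref{thm:centered} and~\ref{thm:unbiased}.

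It also holds if $\delta=1$. The coefficients of $z^2$ and $z^3$ in $\sigma_\tau$ are rational functions of the $a_k$. For $r\geq 5$ neither vanishes identically, as $\sigma=z^r+z^3+z^2$ shows, so $\delta(\sigma_\tau)=1$ for generic $\sigma$. By case (B), the complex biased fiber is then a single point. An unbiased fiber is contained in the biased one, and Theorem~\ref{thm:generic} follows.
\end{proof}

The master theorem holds because distinct $r$th powers are too far apart for a skip connection to make up the difference.

\begin{lemma}\label{lem:gap}
Let $p,q\in\C[x_1,\ldots,x_d]$, with $p\neq 0$ and $q\neq\omega p$ for every $r$th root of unity $\omega$. Then
\[
\deg(q^r-p^r)\geq(r-1)\deg p,
\]
and the inequality is strict if $p(0)=q(0)=0$.
\end{lemma}

\begin{proof}
Any two factors of $q^r-p^r=\prod_{\omega^r=1}(q-\omega p)$ differ by a nonzero scalar multiple of $p$, so at least $r-1$ of them have degree at least $\deg p$. The remaining factor is nonzero, and has positive degree if it vanishes at the origin.
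\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:master}]
Passing from $\sigma$ to $s$ and from $b_l$ to $b_l+\eta\one$ changes no $f_l$, so we may assume $\eta=0$. Then $a_{r-1}=0$ in case (B). In case (U), all preactivations of all networks vanish at the origin.

The listed points lie in the complex fiber because $\sigma(D_lp_l)=\sigma(p_l)$. For the converse, take any point of the complex fiber and mark its data with tildes. Suppose that $\tilde f_l=f_l$, as is the case for $l=L$. Let $p$ and $q$ be the $i$th coordinates of $p_l$ and $\tilde p_l$, and put $R:=r^{l-1}$. Then $\deg q\leq R=\deg p$ by (a), and by \eqref{eq:resnet} the polynomial
\begin{equation}\label{eq:difference}
\sum_{k=1}^r a_k(q^k-p^k)=(f_{l-1}-\tilde f_{l-1})_i
\end{equation}
has degree at most $R$. Solving for the term $k=r$ bounds $\deg(q^r-p^r)$ by $(r-2)R$ in case (B), and by $(r-1)R$ in case (U). In both cases, Lemma~\ref{lem:gap} forces $q=\omega p$ for a root of unity $\omega$.

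The sum in \eqref{eq:difference} is now $\sum_k a_k(\omega^k-1)p^k$, whose nonzero terms have the distinct degrees $kR$. So the terms with $k\geq 2$ vanish, which means that $\omega^\delta=1$. Letting $i$ vary, we get $\tilde p_l=D_lp_l$ with $D_l\in\mu_d(\delta)$. Hence $\sigma(\tilde p_l)=\sigma(p_l)$, and therefore
\[
\tilde f_{l-1}=f_{l-1},\qquad \tilde W_lf_{l-1}+\tilde b_l=D_l(W_lf_{l-1}+b_l).
\]
By (b), the second equation gives $(\tilde W_l,\tilde b_l)=(D_lW_l,D_lb_l)$. The first lets us continue with layer $l-1$, down to layer $1$.

Finally, the rows of $W_l$ are real, and nonzero by (a). So $D_lW_l$ determines $D_l$, and is real exactly when $D_l$ is. The counts follow.
\end{proof}

\begin{remark}
Admissibility is exactly the hypothesis on parameters in \cite[Thm.~3.9]{dmk}. Condition (b) is called \textit{strong layer independence} there. Condition (a) says that no coordinate of $W_lt_{l-1}$, or equivalently of $t_l$, is zero. This is \textit{nondegeneracy}, which is defined in \cite{dmk} by the recursion \eqref{eq:top} without the factor $a_r$; dropping that factor only rescales each $t_l$ by a nonzero constant. Thus case (B) is \cite[Thm.~3.9]{dmk}.

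In the setting of Theorem~\ref{thm:unbiased}, each $f_l$ equals $x$ plus terms of degree at least two, so (b) is automatic. Case (U) therefore gives the fiber over every nondegenerate parameter, as in \cite[Rem.~3.13]{dmk}.
\end{remark}

\section{Conclusion}

The identifiability theorems for polynomial ResNets follow from one inequality for differences of $r$th powers, and they hold at every parameter with invertible weights. For the activations considered here, a fiber can thus be larger than the generic one only if some weight matrix is singular. The argument does not describe the fibers over parameters that violate (a). Their classification is posed as an open problem in \cite{dmk}.

\section*{Provenance statement}

This note was written by Claude, an AI model. The fiber descriptions and the layer-by-layer strategy are due to Dahlgren, Marchetti and Kohn. The contributions of this note are the use of Lemma~\ref{lem:gap} to treat both settings in one argument, and the invertibility criterion of Lemma~\ref{lem:invertible}.

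\end{document}
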